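\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand\fro[1]{\|#1\|_{\rm F}}
\newcommand\inp[2]{\langle #1,#2\rangle}
\newcommand\para[1]{\medskip\noindent\textbf{\emph{#1}}}
\def\T{\mathcal T}\def\B{\mathcal B}\def\R{\mathcal R}\def\D{\mathcal D}
\def\X{\mathcal X}\def\Y{\mathcal Y}\def\Z{\mathcal Z}\def\W{\mathcal W}
\def\N{\mathcal N}\def\G{\mathcal G}\def\E{\mathcal E}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}\def\KK{\mathbb K}
\def\sP{\mathsf P}\def\sA{\mathsf A}\def\df{\mathsf{df}}
\def\Fit{\mathsf{Fit}}\def\Soft{\mathsf{Soft}}\def\Round{\mathsf{Round}}
\def\incoh{\mathsf{Incoh}}\def\hosvd{\mathsf{HOSVD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pen}{pen}
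\title{\Large\bfseries Minimax Tensor Completion using Inexact Subspace Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Completing a tensor of low Tucker rank takes far fewer entries when an estimate of one singular subspace is given. For an incoherent $d\times d\times d$ tensor of rank $(r,r,r)$ and condition number $\kappa$, Li and Ng showed that $n\gtrsim\kappa^8dr^8\log d$ entries suffice if the subspace is accurate. Their mean squared error is of order $\sigma^2dr^2\log d/n$, plus a floor caused by the subspace error. We give a polynomial-time estimator whose risk bound holds for every $n$ and contains no condition number. The floor is replaced by a term that decays like $\exp(-cn/(dr^2))$, as long as the principal angles between the given and true subspaces stay away from $\pi/2$. The noise term improves to $\sigma^2(dr+r^3)/n$, under a condition on the squared signal-to-noise ratio that is weaker by a factor $\kappa^2r^{3/2}$ up to logarithms. Without noise, $O(dr^2\log(d\kappa))$ entries give exact recovery from an inexact subspace. For $r^2\le d$, a minimax lower bound matches every term, up to constant factors in front and in the exponents.
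\end{abstract}

\section{Introduction}
In tensor completion one estimates $\T^*\in\RR^{d_1\times d_2\times d_3}$, of Tucker rank $(r_1,r_2,r_3)$, from $n$ uniformly sampled entries with noise level $\sigma$. Put $d=\max_hd_h$, $d^*=d_1d_2d_3$ and $\tau^2=\sigma^2d^*/n$. For cubic tensors of fixed rank there are $O(d)$ parameters, but the standard efficient methods use about $d^{3/2}$ entries \cite{XYZ}. Barak and Moitra \cite{BM} gave evidence that this gap is inherent in the noisy problem.

Side information can close the gap. Yu and Xi \cite{YX} obtain a consistent estimator from $d^{1+\varepsilon}$ entries, given one informative weight vector for every mode. Ibriga and Sun \cite{IS} use a covariate matrix to estimate the coupled factor of a CP model more accurately. Ma and Xia \cite{MX} carry out inference at nearly linear sample size, given an independent and entrywise accurate estimate of the whole tensor.

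The closest work is that of Li and Ng \cite{LN}. They are given a subspace $U_s$ at projection distance $\delta$ from the mode-1 singular subspace, and they use it to reduce the problem to matrix regression. In the notation of Section \ref{sec:form}, their Theorem 1 assumes
\begin{gather*}
n\gtrsim(d_2\vee d_3r_1)(r_1^3r_2^4\vee r_1r_2^2r_3)\mu_s\mu^4\kappa^8\log d,\qquad
\delta\le\tfrac12\kappa^{-2}\wedge c\,r_2^{-1/2}\kappa^{-1},\\
\lambda_{\min}^2\gtrsim\tau^2\kappa^2(d_2\vee d_3r_1)r_2\log d .
\end{gather*}
With high probability it bounds $\fro{\hat\T-\T^*}^2$ by a constant times
\begin{equation}\label{eq:LN}
r_2\lambda_{\max}^2\delta^2+\tau^2(d_2\vee d_3r_1)r_2\log d,
\end{equation}
plus a term involving the row-wise error of $U_s$. They leave the improvement of the rank dependence open.

Their reduction is a case of inductive matrix completion. For that problem, Chen \cite{Chen} treats exact features without noise. Yang and Ma \cite{YM} allow noise and inexact features, again with an error floor. For ordinary matrices the optimal sample size has recently been attained, with no dependence on $\kappa$ \cite{H1,H2,Yan}; see also \cite{CLY}. Applied to a $d\times d^2$ unfolding, those results need at least $d^2$ entries.

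\subsection{Our Contributions}
Both terms of \eqref{eq:LN} come from the reduction. The estimate cannot leave the span of $U_s$, and a single unfolding ignores the low rank of the third mode. Our estimator avoids both restrictions, and it improves the theorem of Li and Ng as follows (see Table \ref{tab}).
\begin{enumerate}
\item The sample size is governed by $\mu\mu_sr_1(d_2r_3+d_3r_2)$. For equal dimensions and ranks, $\kappa^8dr^8$ becomes $dr^2$.
\item The error floor is replaced by a term that decays exponentially in $n$. Without noise, recovery is exact although $U_s$ is not.
\item The noise term is $\tau^2$ times the number of parameters of the tensor, with no logarithm.
\item The subspace error need not be small in terms of $\kappa$ or the ranks, and no row-wise accuracy is required.
\end{enumerate}
We also prove a matching lower bound for equal ranks. In particular, the exponent $2$ in $dr^2$ cannot be lowered by any method.

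\begin{table}[ht]\centering\small
\begin{tabular}{c||c|c|c|c}\hline
Method&Sample size&Required $\lambda_{\min}^2/\tau^2$&Noise term$/\tau^2$&Floor?\\\hline\hline
Yang and Ma \cite{YM}&$\kappa^2\mu_0^2dr^3\log d$&$\kappa dr^2\log d$&$\kappa^3dr^2\log d$&Yes\\
Li and Ng \cite{LN}&$\kappa^8dr^8\log d$&$\kappa^2dr^2\log d$&$dr^2\log d$&Yes\\\hline
Theorem \ref{thm:main}&$dr^2\log d$&$d\sqrt r\,\ell^5$&$dr+r^3$&No\\
Theorem \ref{thm:main}&$dr^2\log d$&None&$dr^2\wedge(dr^{3/2}\ell^3+r^3)$&No\\\hline
\end{tabular}
\caption{Guarantees for equal dimensions and ranks, bounded incoherence, and principal angles bounded away from $\pi/2$. Here $\ell=\log(3nd)$. The first row applies the exact-feature rates of \cite{YM} to the mode-2 unfolding, whose incoherence $\mu_0$ can be of order $r$. The sample size listed for Theorem \ref{thm:main} makes its exponential terms at most $d^{-10}\fro{\T^*}^2$.}\label{tab}
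\end{table}

The proof shows that one round of our algorithm contracts the Frobenius error from any starting point. It rests on two facts. First, the part of the error outside the current tangent space is close to an incoherent low-rank tensor, whatever the conditioning (Lemma \ref{lem:normal}). Second, sampling fluctuations against such tensors are controlled by second moments alone, with no logarithm (Lemma \ref{lem:groth}).

Several ingredients are borrowed. Working on residuals with fresh samples follows \cite{HW,CLY}. We use singular value thresholding as in \cite{KLT}, the Fantope relaxation of \cite{Vu}, and a learned-covariance penalty as in \cite{AEP}. The use of Grothendieck's inequality for sparse random matrices, and the idea of assigning each entry to its row or its column, follow \cite{GV,LLV}. Applying Cauchy--Schwarz along one mode and then reshaping is the device of \cite{BM,HSS}. The lower bound adapts the block construction of \cite{CT}.

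\subsection{Organization of the Paper}
Section \ref{sec:not} fixes notation. Section \ref{sec:form} gives the model and the algorithm, and Section \ref{sec:theory} states and discusses the results. Appendix \ref{app:proofs} proves the theorems from the lemmas in Appendix \ref{app:lemmas}.

\section{Notations and Preliminaries}\label{sec:not}
Calligraphic letters denote tensors, and $\E_\omega$ is the standard basis tensor at $\omega=(l,j,k)$. The mode-$h$ unfolding of $\X$ is $\X_{(h)}$, and the columns of $\X_{(1)}$ are indexed by $(j,k)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. For a random matrix, $\|X\|_{L^p}=(\EE\|X\|^p)^{1/p}$. The constants $c,C$ and those hidden in $\lesssim$ are absolute. We assume $d\ge2$ and put $\bar d=d_2\vee d_3$ and $\ell=\log(3nd)$.

Let $(A_1,A_2,A_3)\X=\X\times_1A_1\times_2A_2\times_3A_3$. All projections are orthogonal, and $P^\perp=I-P$. For projections $P$ on $\RR^{d_2}$ and $Q$ on $\RR^{d_3}$ we abbreviate $P\X Q=(I,P,Q)\X$, and similarly $P\X$ and $\X Q$. Then
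\begin{equation}\label{eq:split}
\fro{\X-P\X Q}^2\le\fro{P^\perp\X}^2+\fro{\X Q^\perp}^2 .
\end{equation}
The map $\Soft_\lambda$ replaces each singular value $t$ of a matrix by $(t-\lambda)_+$. The \emph{realignment} of a $d_2d_3\times d_2d_3$ matrix $\Pi$ is the $d_2^2\times d_3^2$ matrix with entries $\Pi^\sharp_{(j,j'),(k,k')}=\Pi_{(j,k),(j',k')}$. It preserves inner products, and $\|(P\otimes Q)^\sharp\|_*=\fro P\fro Q$.

\section{Problem Formulation}\label{sec:form}
Let $\T^*=(U^*,V^*,W^*)\mathcal C^*$ have Tucker rank $(r_1,r_2,r_3)$ and column-orthonormal factors. As in \cite{LN}, we observe
\[
y_i=\T^*_{\omega_i}+\epsilon_i,\qquad i=1,\dots,n,
\]
where the locations $\omega_i=(l_i,j_i,k_i)$ are independent and uniform on $[d_1]\times[d_2]\times[d_3]$.

\subsection{Incoherence and Condition Number}
For a column-orthonormal $U\in\RR^{p\times r}$ let $\incoh(U)=(p/r)\max_i\|U^\top e_i\|^2$. We assume that $\incoh(V^*)\le\mu$ and $\incoh(W^*)\le\mu$, and put $\alpha_h=\mu r_h/d_h$ for $h=2,3$. Our main theorem assumes nothing about $\incoh(U^*)$. Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest nonzero singular values of the three unfoldings of $\T^*$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$.

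\subsection{Tensor Completion with Side Information}
We are given a fixed column-orthonormal $U_s\in\RR^{d_1\times s}$ with $\incoh(U_s)\le\mu_s$. The setting of \cite{LN} is $s=r_1$. Put $S=U_sU_s^\top$, $u_l=Se_l$ and $\alpha_s=\mu_ss/d_1$, so that $\|u_l\|^2\le\alpha_s$ and $\sum_l\|u_l\|^2=s$. Split the target as
\[
\T^*=\B^*+\R^*,\qquad\B^*=(S,I,I)\T^*,\qquad b=\fro{\R^*}.
\]
To estimate $\R^*$ we will use a known $\rho\in(0,1]$ such that
\begin{equation}\label{eq:rho}
\|Su\|\ge\rho\|u\|\quad\text{for all $u$ in the span of $U^*$}.
\end{equation}
This condition forces $s\ge r_1$. If $s=r_1$ and $\delta=\fro{S-U^*U^{*\top}}$, then $\fro{S^\perp U^*}^2=\delta^2/2$. Hence $b^2\le\lambda_{\max}^2\delta^2/2$, and the hypotheses of \cite{LN} allow $\rho^2=7/8$. The relevant sample sizes are
\begin{gather*}
n_s=d^*\alpha_s(\alpha_2+\alpha_3)=\mu\mu_ss(d_2r_3+d_3r_2),\\
n_1=d^*\alpha_2\alpha_3=\mu^2d_1r_2r_3,\qquad n_\rho=n_1+n_s/\rho^2 .
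\end{gather*}

\subsection{Algorithm}
A \emph{state} is a tuple $(\B,\R,P,Q)$ in which
\begin{itemize}
\item $P,Q$ are projections with ranks at most $2r_2,2r_3$ and diagonal entries at most $2\alpha_2,2\alpha_3$;
\item $\B=(S,P,Q)\B$ and $(S,I,I)\R=0$.
\end{itemize}
Its estimate of $\T^*$ is $\T=\B+\R$. A round updates the state using $m$ unused observations, which we number $1,\dots,m$. Set $c_0=10^{-4}$ and
\[
\G=\frac{d^*}m\sum_{i=1}^m(y_i-\T_{\omega_i})\E_{\omega_i},\quad
\sA\X=\frac{d^*}m\sum_{i=1}^m\X_{\omega_i}\E_{\omega_i},\quad
\tau_m^2=\frac{\sigma^2d^*}m,\quad
\theta_m=C_1\tau_m^2\sqrt s\,\bar d\,\ell^3,
\]
where $C_1\ge1$ is fixed in Lemma \ref{lem:noise}. The round estimates each term of the orthogonal decomposition
\begin{equation}\label{eq:dec}
\B^*=\B^*Q+P\B^*Q^\perp+\N,\qquad\N=P^\perp\B^*Q^\perp .
\end{equation}

\para{Regression on a product subspace.}
Let $\sP=(A_1,A_2,A_3)$, where the $A_i$ are projections. Fix a mode $h$ and put $p=\rank A_h$ and $q=\prod_{i\ne h}\rank A_i$. With $f(t)=1/(1\vee t)$ applied to eigenvalues, form
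\[
\Y=\sP\T+f(\sP\sA\sP)\,\sP\G .
\]
Let $\Fit_h(A_1,A_2,A_3)$ be the tensor whose mode-$h$ unfolding is $\Soft_{6\tau_m\sqrt{p+q}}(\Y_{(h)})$. It lies in the range of $\sP$. The factor $f$ damps the directions that were sampled too often.

\para{The normal component.}
Let $\KK$ be the compact convex set of matrices $\Pi\succeq0$ such that
\[
\tr\Pi\le r_2r_3,\qquad\Pi\preceq K_2\otimes I_{d_3},\qquad\Pi\preceq I_{d_2}\otimes K_3
\]
for some $d_h\times d_h$ matrices $K_h\succeq0$ with diagonal entries at most $6\alpha_h/c_0$. Define $\pen(H,\Pi)=c_0\tr H+2c_0^{-1}\theta_m\|\Pi^\sharp\|_*$. Let $(\hat\N,\hat H,\hat\Pi)$ solve the semidefinite program
\begin{equation}\label{eq:sdp}
\begin{gathered}
\min_{\X,H,\Pi}\ \fro{\X-\G}^2+\pen(H,\Pi)\\
\text{s.t.}\quad\X=(S,P^\perp,Q^\perp)\X,\qquad
\begin{pmatrix}H&\X_{(1)}\\\X_{(1)}^\top&\Pi\end{pmatrix}\succeq0,\qquad\Pi\in\KK .
\end{gathered}
\end{equation}

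\para{Rounding.}
For $h\in\{2,3\}$, let $K$ minimize $\inp{I-K}{\X_{(h)}\X_{(h)}^\top}$ subject to $0\preceq K\preceq I$, $\tr K\le r_h$ and $\max_jK_{jj}\le\alpha_h$. Let $\Round_h(\X)$ be the spectral projection of $K$ for the eigenvalues in $[1/2,1]$.

\medskip
Algorithm \ref{alg} combines these steps, with $C_0$ a large absolute constant. A stage uses at most $n/4+\pi^2n/48<n/2$ observations. Stage I does not use $\rho$.

\begin{algorithm}[ht]
\caption{Two-stage completion with side information}\label{alg}
\begin{algorithmic}
\STATE Start from the state $(\B,\R,P,Q)=(0,0,0,0)$
\FOR{Stage $J={\rm I},{\rm II}$}
\STATE $m_0=\lceil C_0n_s\rceil$ in Stage I and $m_0=\lceil C_0n_\rho\rceil$ in Stage II; $L=\lfloor n/(4m_0)\rfloor$
\FOR{$t=L,L-1,\dots,1$}
\STATE Take $m_t=m_0+\lfloor n/(8t^2)\rfloor$ unused observations
\STATE $\tilde\B=\Fit_2(S,I,Q)+\Fit_3(S,P,Q^\perp)+\hat\N$
\STATE $P^+=\Round_2(\tilde\B)$, $Q^+=\Round_3(\tilde\B)$, $\B^+=P^+\tilde\B Q^+$
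\STATE $\R^+=0$ in Stage I and $\R^+=\Fit_1(S^\perp,P,Q)$ in Stage II
\STATE $(\B,\R,P,Q)\leftarrow(\B^+,\R^+,P^+,Q^+)$
\ENDFOR
\STATE \textbf{Output:} $\hat\T_J=\B+\R$
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are at most $n$ rounds, and each solves convex programs of polynomial size. We analyze exact minimizers. An additive error $\zeta$ in their objective values adds only $O(\zeta)$ to the bound \eqref{eq:roundB} below.

\section{Theoretical Guarantees}\label{sec:theory}
\begin{assumption}\label{ass}
The $\epsilon_i$ are i.i.d.\ and independent of the locations, and $\EE e^{t\epsilon_i}\le e^{t^2\sigma^2/2}$ for all $t\in\RR$.
\end{assumption}
Put $\lambda_0^2=C_2\tau^2\sqrt s\,\bar d\,\ell^5$ with $C_2=288C_1/c_0^3$. Let $k^*$ be the total number of singular values of $\B^*_{(2)}$ and $\B^*_{(3)}$ in $(0,\lambda_0)$, and define
\[
\df=d_2r_2+d_3r_3+sr_2r_3+k^*\sqrt s\,\bar d\,\ell^3 .
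\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following hold for every $n\ge1$.
\begin{enumerate}
\item[(1)] With no condition on the accuracy of $U_s$,
\[
\EE\fro{\hat\T_{\rm I}-\T^*}^2\le\Big(1+C\Big(1\wedge\frac{n_s}n\Big)\Big)b^2+4e^{-cn/n_s}\fro{\T^*}^2+C\tau^2\df .
\]
\item[(2)] If \eqref{eq:rho} holds, then
\[
\EE\fro{\hat\T_{\rm II}-\T^*}^2\lesssim e^{-cn/n_s}\fro{\T^*}^2+e^{-cn/n_\rho}b^2+\rho^{-2}\tau^2\df+\min\{b^2,\tau^2d_1r_1\}.
\]
\item[(3)] We always have $k^*\le r_2+r_3$. If \eqref{eq:rho} holds and $\rho\lambda_{\min}\ge\lambda_0$, then $k^*=0$.
\item[(4)] If the algorithm is run with $\theta_m=0$, then (1) and (2) hold with $\df$ replaced by $\df_0=d_2r_2+d_3r_3+\mu s(d_2r_3+d_3r_2)$.
\end{enumerate}
\end{theorem}

The theorem follows by iterating Theorem \ref{thm:round} below. We first compare it with \cite{LN}, taking $s=r_1$.

\para{Sample size.}
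Part (1) needs only $n\ge Cn_s\log d$ to make its exponential term smaller than $d^{-10}\fro{\T^*}^2$. As in \cite{LN}, $d_1$ enters only through logarithms. The factor $\kappa^8$ is gone and $\mu^4$ becomes $\mu$. For equal ranks, $r^8$ becomes $r^2$.

\para{Statistical error.}
Stage I already replaces the floor $r_2\lambda_{\max}^2\delta^2$ by $(1+O(n_s/n))b^2$. Here $b^2\le\lambda_{\max}^2\delta^2/2$ is the smallest error possible within the span of $U_s$. When $\rho\asymp1$, $k^*=0$ and $n\ge Cn_\rho\log d$, Stage II gives
\[
\frac{\EE\fro{\hat\T_{\rm II}-\T^*}^2}{d^*}\lesssim
\frac{\sigma^2(d_2r_2+d_3r_3+r_1r_2r_3)}n
+\min\Big\{\frac{\lambda_{\max}^2\delta^2}{d^*},\frac{\sigma^2d_1r_1}n\Big\}
+\frac{\fro{\T^*}^2}{d^{10}d^*}.
\]
The estimator thus pays the smaller of the bias of $U_s$ and the cost of relearning the first factor. It does not need to know $\delta$.

\para{Signal-to-noise ratio.}
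For equal dimensions and ranks and $\rho\asymp1$, the condition in part (3) reads $\lambda_{\min}^2\gtrsim\tau^2d\sqrt r\,\ell^5$, against $\tau^2\kappa^2dr^2\log d$ in \cite{LN}. Our condition has more logarithms. However, for bounded $\mu$, part (4) gives the noise term $\tau^2dr^2$ with no signal-to-noise condition at all, and this already improves on \eqref{eq:LN}.

\para{Limitations.}
Theorem \ref{thm:main} bounds the expected error, whereas \cite{LN} gives a high-probability bound. Running the algorithm on $C\log d$ disjoint subsamples and selecting by median distance \cite{HS} gives probability $1-d^{-10}$, at the cost of replacing $n$ by $n/(C\log d)$. The algorithm takes $\sigma$, $\mu$, the ranks and $\rho$ as inputs. Its semidefinite programs are much slower than gradient steps, and we report no experiments. We do not claim that the threshold $\lambda_0$, the $k^*$ term or the dependence on $\rho$ is optimal.

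\subsection{Global Contraction}
\begin{theorem}\label{thm:round}
Let Assumption \ref{ass} hold. Fix any state and put $x=\fro{\B-\B^*}^2$ and $z=\fro{\R-\R^*}^2$. A round with $n_s\le m\le n$ produces a state, and
\begin{equation}\label{eq:roundB}
\EE\fro{\B^+-\B^*}^2\le\frac x{100}+C\frac{n_s}m(x+z)+C\nu_m,
\end{equation}
where
\[
\nu_m=\tau_m^2(d_2r_2+d_3r_3+sr_2r_3)+\theta_m\big(k^*+d\,\mathbf 1\{\theta_m>c_0^3\lambda_0^2\}\big).
\]
In Stage II, under \eqref{eq:rho}, we also have
\begin{equation}\label{eq:roundR}
\EE\fro{\R^+-\R^*}^2\le\frac x{\rho^2}+C\frac{n_1}m(x+z)+C\nu_m+C\min\{b^2,\tau_m^2d_1r_1\}.
\end{equation}
If the round is run with $\theta_m=0$, both bounds hold with $\nu_m=\tau_m^2\df_0$.
\end{theorem}

\subsection{Exact Recovery}
Without noise we finish with Riemannian gradient descent. Let $\hosvd$ be the higher-order SVD truncated at rank $(r_1,r_2,r_3)$. Run Algorithm \ref{alg} on half of the sample, define $\sA$ from the other half, and set
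\[
\T_0=\hosvd(\hat\T_{\rm II}),\qquad\T_{t+1}=\hosvd\big(\T_t+\sP_t\sA(\T^*-\T_t)\big).
\]
Here $\sP_t=(I,P_2,P_3)+(P_1,I,P_3)+(P_1,P_2,I)-2(P_1,P_2,P_3)$, where $P_h$ projects onto the column space of $(\T_t)_{(h)}$. The iteration uses only observed entries of $\T^*$.

\begin{theorem}\label{thm:exact}
Suppose that $\sigma=0$, that \eqref{eq:rho} holds, and that $\mu_s$ also bounds $\incoh(U^*)$. If $n\ge Cn_\rho\log(d\kappa)$, then with probability at least $1-d^{-10}$ we have $\fro{\T_t-\T^*}\le2^{-t}\lambda_{\min}$ for all $t\ge0$.
\end{theorem}

\subsection{Minimax Lower Bound}
Let $s=r_1=r_2=r_3=r$, $\lambda>0$ and $0\le\beta\le\lambda$. Given $U_s$, let $\mathbb T$ be the class of tensors of rank $(r,r,r)$ that satisfy \eqref{eq:rho} with $\rho=1/2$ and
\[
\incoh(U^*)\le\mu_s,\quad\incoh(V^*)\vee\incoh(W^*)\le\mu,\quad\lambda_{\min}\ge\lambda,\quad\fro{\T^*}^2\le2r\lambda^2,\quad b\le\beta .
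\]

\begin{theorem}\label{thm:lower}
Let $\mu,\mu_s\ge2$, let $d_1/(\mu_sr)$, $d_2/(\mu r)$ and $d_3/(\mu r)$ be integers, and let $\epsilon_i\sim N(0,\sigma^2)$. There is a $U_s$ with $\incoh(U_s)=\mu_s$ such that, for every $n$,
\[
\inf_{\hat\T}\sup_{\T^*\in\mathbb T}\EE\fro{\hat\T-\T^*}^2\gtrsim
e^{-4n/n_s}r\lambda^2+e^{-2n/n_1}\beta^2+\min\{r\lambda^2,\tau^2\bar dr\}+\min\{\beta^2,\tau^2d_1r\}.
\]
If $\beta>0$ and $4n\le\max\{n_s\log(\bar d/4),\,n_1\log(d_1/4)\}$, then no estimator recovers every $\T^*\in\mathbb T$ exactly with probability above $3/4$, even when $\sigma=0$.
\end{theorem}

For $\rho=1/2$ we have $e^{-cn/n_\rho}\le e^{-cn/(5n_1)}+e^{-cn/(5n_s)}$. So if $\lambda\ge2\lambda_0$ and $r^2\le\bar d$, Theorems \ref{thm:main}(2) and \ref{thm:lower} give the same four terms, up to constants in front and in the exponents. Also $\kappa^2\le2r$ on $\mathbb T$. Hence for $\beta>0$, $\mu_s=\mu$ and $d\ge8$, the sample size in Theorem \ref{thm:exact} has the optimal order $\mu^2dr^2\log d$.

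\begin{thebibliography}{99}\small
\bibitem{AEP} A. Argyriou, T. Evgeniou and M. Pontil. Convex multi-task feature learning. \emph{Mach. Learn.}, 2008.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{CT} E. Cand\`es and T. Tao. The power of convex relaxation: near-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem{CGT} R. Chen, A. Gittens and J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. \emph{Inf. Inference}, 2012.
\bibitem{Chen} Y. Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 2000.
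\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Relat. Fields}, 2016.
\bibitem{HW} M. Hardt and M. Wootters. Fast matrix completion without the condition number. \emph{COLT}, 2014.
\bibitem{H1} E. Hariri. Optimal matrix completion. arXiv:2611.40571.
\bibitem{H2} E. Hariri. Optimal sampling and nonconvex recovery for matrix completion. arXiv:2612.47139.
\bibitem{HSS} S. Hopkins, J. Shi and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}, 2015.
\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{IS} H. Ibriga and W. Sun. Covariate-assisted sparse tensor completion. \emph{J. Amer. Statist. Assoc.}, 2023.
\bibitem{KLT} V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 2011.
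\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures Algorithms}, 2017.
\bibitem{LN} J. Li and M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501.
\bibitem{MX} W. Ma and D. Xia. Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.
\bibitem{Nes} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 1998.
\bibitem{Tr} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Ts} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vu} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{NeurIPS}, 2013.
\bibitem{Wei} K. Wei, J.-F. Cai, T. Chan and S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. \emph{Inverse Probl. Imaging}, 2020.
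\bibitem{XYZ} D. Xia, M. Yuan and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Ann. Statist.}, 2021.
\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
\bibitem{YM} Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
\bibitem{YX} C. L. Yu and X. Xi. Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2022.
\end{thebibliography}

\appendix
\section*{Appendices}
\section{Proofs}\label{app:proofs}
Given a state, write $\D=\T^*-\T$, so that $\fro\D^2=x+z$. For $\theta\ge0$ define
\[
\psi_\theta(\W)=\sup_{\Pi\in\KK}\big\{\inp\Pi{\W_{(1)}^\top\W_{(1)}}-\theta\|\Pi^\sharp\|_*\big\}.
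\]

\subsection{Proof of Theorem \ref{thm:round}}
\emph{The first two terms of \eqref{eq:dec}.} Apply Lemma \ref{lem:fit} to $\Fit_2(S,I,Q)$ with $\alpha=2\alpha_s\alpha_3$, $p=d_2$ and $q\le2sr_3$. Apply it to $\Fit_3(S,P,Q^\perp)$ with $\alpha=2\alpha_s\alpha_2$, $p\le d_3$ and $q\le2sr_2$. The two expected squared errors sum to at most
\begin{equation}\label{eq:tan}
C\frac{n_s}m(x+z)+C\tau_m^2(d_2r_2+d_3r_3+sr_2r_3).
\end{equation}

\emph{The normal component.} Put
\begin{equation}\label{eq:WZ}
\W=(S,I,I)(\sA\D-\D),\qquad\Z=\frac{d^*}m\sum_{i=1}^m\epsilon_i\,u_{l_i}\otimes e_{j_i}\otimes e_{k_i}.
\end{equation}
Since $(S,P^\perp,Q^\perp)\D=\N$, every feasible point of \eqref{eq:sdp} has $\inp\G\X=\inp{\N+\W+\Z}\X$. Up to an additive constant, the objective is therefore
\[
\fro{\X-\N}^2-2\inp{\W+\Z}\X+\pen(H,\Pi).
\]
Let $\Y$ be any tensor and $a=\sqrt{c_0/2}$. Multiply the block matrix in \eqref{eq:sdp} by $[aI,\ \pm a^{-1}\Y_{(1)}]$ on the left and by its transpose on the right. The trace is nonnegative, so
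\[
2|\inp\Y\X|\le\tfrac12c_0\tr H+2c_0^{-1}\inp\Pi{\Y_{(1)}^\top\Y_{(1)}}.
\]
Use this with $\Y=\W$ and $\Y=\Z$, and put $\Psi=\psi_0(\W)+\psi_{\theta_m}(\Z)$. Every feasible point satisfies
\begin{equation}\label{eq:dual}
2|\inp{\W+\Z}\X|\le\pen(H,\Pi)+2\Psi/c_0 .
\end{equation}

Take $P'$, $Q'$, $\N'$ and $k$ from Lemma \ref{lem:normal}. Put $H'=\N'_{(1)}\N_{(1)}'^{\top}$ and $\Pi'=P'\otimes Q'$. Then $\Pi'\in\KK$, with $K_2=P'$ and $K_3=Q'$. Since $\N'_{(1)}\Pi'=\N'_{(1)}$ and $\Pi'$ is a projection, the corresponding block matrix is a Gram matrix. So $(\N',H',\Pi')$ is feasible, and $\pen(H',\Pi')\le c_0x+\theta_mk/c_0$. Compare the objective at the minimizer and at this point, and apply \eqref{eq:dual} to both. This gives
\[
\fro{\hat\N-\N}^2\le\fro{\N'-\N}^2+2\pen(H',\Pi')+\frac{4\Psi}{c_0}
\le4c_0x+\frac{2\theta_mk}{c_0}+\frac{4\Psi}{c_0}.
\]

If $0<\theta_m\le c_0^3\lambda_0^2$, Lemma \ref{lem:normal} gives $2\theta_mk/c_0\le2\theta_mk^*/c_0+4c_0x$. If $\theta_m>c_0^3\lambda_0^2$, we use $k\le2d$. So in all cases $2\theta_mk/c_0\le4c_0x+C\nu_m$.

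Lemma \ref{lem:groth} with $g_i=(d^*/m)\D_{\omega_i}u_{l_i}$ gives
\[
\EE\psi_0(\W)\lesssim(\alpha_2+\alpha_3)\frac{d^*\alpha_s}m\fro\D^2=\frac{n_s}m(x+z).
\]
Lemma \ref{lem:noise} gives $\EE\psi_{\theta_m}(\Z)\lesssim\tau_m^2sr_2r_3$. If the round is run with $\theta_m=0$, we instead apply Lemma \ref{lem:groth} with $g_i=(d^*/m)\epsilon_iu_{l_i}$. It gives $\EE\psi_0(\Z)\lesssim(\alpha_2+\alpha_3)\tau_m^2sd_2d_3\le\tau_m^2\df_0$.

\emph{Rounding.} The errors of the three terms of $\tilde\B$ are orthogonal. Adding \eqref{eq:tan}, we obtain
\[
\EE\fro{\tilde\B-\B^*}^2\le8c_0x+C\frac{n_s}m(x+z)+C\nu_m .
\]
By Lemma \ref{lem:round} the new tuple is a state, and rounding multiplies the squared error by at most $9$. As $72c_0<1/100$, this proves \eqref{eq:roundB}.

\emph{The component outside $U_s$.} The mode-1 fibers of $\T^*-P\T^*Q$ lie in the span of $U^*$. By \eqref{eq:rho} and $\B=P\B Q$,
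\[
\fro{\R^*-P\R^*Q}^2\le\fro{\T^*-P\T^*Q}^2\le\rho^{-2}\fro{\B^*-P\B^*Q}^2\le\rho^{-2}x .
\]
Lemma \ref{lem:fit} with $\alpha=4\alpha_2\alpha_3$, $p\le d_1$ and $q\le4r_2r_3$ gives
\[
\EE\fro{\R^+-P\R^*Q}^2\lesssim\frac{n_1}m(x+z)+\tau_m^2+\min\{b^2,\tau_m^2r_1(d_1+4r_2r_3)\}.
\]
These two errors are orthogonal and $r_1\le s$, so \eqref{eq:roundR} follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Each batch is independent of the current state, so Theorem \ref{thm:round} applies conditionally in every round. In both stages $m_t\ge n/(8t^2)$. Hence $\tau_{m_t}^2\le8t^2\tau^2$ and $\theta_{m_t}\le8t^2\theta_n$. By the choice of $C_2$, the indicator in $\nu_{m_t}$ vanishes for $t\le6\ell$. Therefore
\begin{equation}\label{eq:sum}
\sum_{t=1}^L4^{1-t}\nu_{m_t}\lesssim\tau^2\df+d\theta_n\sum_{t>6\ell}t^24^{-t}\lesssim\tau^2\df+\tau^2d^{5/2}\ell^32^{-6\ell}\lesssim\tau^2\df,
\end{equation}
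because $2^{-6\ell}\le(3nd)^{-4}$.

\emph{Part (1).} In Stage I, $z=b^2$. For $C_0$ large, \eqref{eq:roundB} shows that round $t$ takes $x$ to at most $x/4+Ct^2(n_s/n)b^2+C\nu_{m_t}$ in expectation. Round $t$ is followed by $t-1$ further rounds. So at the end of the stage,
\begin{equation}\label{eq:stage}
\EE x\le4^{-L}\fro{\T^*}^2+C\,\mathbf 1\{L\ge1\}\frac{n_s}nb^2+C\tau^2\df .
\end{equation}
Here $4^{-L}\le4e^{-cn/n_s}$, and $L\ge1$ implies $n\ge n_s$. The risk of $\hat\T_{\rm I}$ is $\EE x+b^2$, which proves (1).

\emph{Part (2).} If Stage II has no rounds, then $n\lesssim n_\rho$. In that case $b^2\lesssim e^{-n/n_\rho}b^2$, and (2) follows from (1). Otherwise $n\ge n_\rho\ge n_s/\rho^2$. Put $\Phi=10\rho^{-2}x+z$. By \eqref{eq:roundB} and \eqref{eq:roundR}, round $t$ takes $\Phi$ in expectation to at most
\[
\Big(0.11+\frac{Cn_\rho}{m_t}\Big)\Phi+C\rho^{-2}\nu_{m_t}+Ct^2\min\{b^2,\tau^2d_1r_1\}.
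\]
The coefficient of $\Phi$ is at most $1/4$ for $C_0$ large. By \eqref{eq:stage} and $\rho^{-2}\le n/n_s$, at the start of Stage II,
\[
\EE\Phi\lesssim\frac n{n_s}e^{-cn/n_s}\fro{\T^*}^2+b^2+\rho^{-2}\tau^2\df .
\]
The factor $n/n_s$ is absorbed by halving $c$. Now unroll the recursion, using \eqref{eq:sum} and $4^{-L}\le4e^{-cn/n_\rho}$. Since $x+z\le\Phi$, this proves (2).

\emph{Parts (3) and (4).} The rank of $\B^*_{(h)}$ is at most $r_h$, so $k^*\le r_2+r_3$. For $h=2,3$, condition \eqref{eq:rho} gives $\rho\|v^\top\T^*_{(h)}\|\le\|v^\top\B^*_{(h)}\|\le\|v^\top\T^*_{(h)}\|$ for all $v$. So the nonzero singular values of $\B^*_{(h)}$ are at least $\rho\lambda_{\min}$, which proves (3). For (4), the sum in \eqref{eq:sum} is $O(\tau^2\df_0)$, and the rest of the proof is unchanged.\qed

\subsection{Proof of Theorem \ref{thm:exact}}
The local argument is of the type used in \cite{Wei}. Since $\T^*$ has rank $(r_1,r_2,r_3)$, the truncation bound of \cite{DDV} gives $\fro{\hosvd(\X)-\X}\le\sqrt3\fro{\X-\T^*}$. Thus $\hosvd$ multiplies the distance to $\T^*$ by at most $3$.

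Put $\eta_t=\fro{\T_t-\T^*}$. As $b^2\le\fro{\T^*}^2\le d\kappa^2\lambda_{\min}^2$, Theorem \ref{thm:main}(2) and Markov's inequality give $\eta_0\le\lambda_{\min}/(400d^*)$ with probability at least $1-d^{-10}/2$.

The operator $\sP_t$ is the projection onto the joint eigenspaces on which at least two of $P_1,P_2,P_3$ equal one. Define $\sP_*$ and $P_h^*$ in the same way from $\T^*$. For every $\omega$,
\[
d^*\fro{\sP_*\E_\omega}^2\le d^*(\alpha_2\alpha_3+\alpha_s\alpha_3+\alpha_s\alpha_2)\le n_\rho .
\]
By Theorem \ref{thm:tools}(c), applied on the range of $\sP_*$, we have $\|\sP_*(I-\sA)\sP_*\|\le1/12$ with probability at least $1-d^{-10}/2$. Also $0\preceq\sA\preceq d^*I$.

Work on these two events. Suppose $\eta_t\le\lambda_{\min}/(400d^*)$ and put $\D=\T^*-\T_t$. Then $\rank P_h=r_h$ and $\|P_h-P_h^*\|=\|P_h^\perp P_h^*\|\le\eta_t/\lambda_{\min}$. Consequently $\|\sP_t-\sP_*\|\le12\eta_t/\lambda_{\min}$, and
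\[
\fro{(I-\sP_t)\D}^2\le\sum_{h<h'}\fro{\T^*\times_hP_h^\perp\times_{h'}P_{h'}^\perp}^2
\le\sum_{h<h'}\|P_h^\perp P_h^*\|^2\fro{\D\times_{h'}P_{h'}^\perp}^2\le\frac{3\eta_t^4}{\lambda_{\min}^2}.
\]
From the identity $\D-\sP_t\sA\D=(I-\sP_t\sA)(I-\sP_t)\D+\sP_t(I-\sA)\sP_t\D$ we obtain
\[
\fro{\D-\sP_t\sA\D}\le\frac{4d^*\eta_t^2}{\lambda_{\min}}+\Big(\frac1{12}+\frac{24d^*\eta_t}{\lambda_{\min}}\Big)\eta_t\le\frac{\eta_t}6 .
\]
Hence $\eta_{t+1}\le\eta_t/2$, and the theorem follows by induction.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{Construction.} Put $\mu_1=\mu_s$ and $\mu_2=\mu_3=\mu$. Let the columns of $A_h\in\RR^{d_h\times r}$ be the normalized indicators of $r$ disjoint blocks of size $d_h/(\mu_hr)$. Then $\incoh(A_h)=\mu_h$, and the set $J_h$ of zero rows of $A_h$ has at least $d_h/2$ elements. Take $U_s=A_1$.

Fix a mode $h$ and $0\le t\le t_h$, where $t_1^2=\beta^2/(\lambda^2rd_1)$, $t_2^2=1/d_2$ and $t_3^2=1/d_3$. Let $\Xi\in\RR^{d_h\times r}$ have entries $\pm1$ in the rows of $J_h$ and zeros elsewhere. Put $A_h'=A_h+t\Xi$ and $A_i'=A_i$ for $i\ne h$, and define
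\[
\T_\Xi=\lambda\sum_{a=1}^rA_1'e_a\otimes A_2'e_a\otimes A_3'e_a .
\]
We check that $\T_\Xi\in\mathbb T$. We have $A_h'^\top A_h'=I+t^2\Xi^\top\Xi\succeq I$, and the rows of $A_h'$ have squared norm at most $\mu_hr/d_h$. This gives the incoherence bounds. The mode-$i$ unfolding is $\lambda A_i'$ times a matrix with orthogonal rows of norm at least one. So the rank is $(r,r,r)$ and $\lambda_{\min}\ge\lambda$. Also $\fro{\T_\Xi}^2=r\lambda^2(1+t^2|J_h|)\le2r\lambda^2$. If $h\ne1$, then $b=0$ and \eqref{eq:rho} holds with $\rho=1$. If $h=1$, then $b=\lambda\fro{t\Xi}\le\beta$ and $\|t\Xi\|\le1$, so \eqref{eq:rho} holds with $\rho=2^{-1/2}$.

\emph{Risk.} The $r|J_h|$ signs affect disjoint sets of entries, and flipping one sign moves $\T_\Xi$ by $2\lambda t$ in Frobenius norm. An observation falls in a given set with probability $\pi_h=d_h^{-1}\prod_{i\ne h}(\mu_ir)^{-1}\le1/2$. Here $\pi_1=1/n_1$. Let $\bar h\in\{2,3\}$ satisfy $d_{\bar h}=\bar d$, so that $\pi_{\bar h}\le2/n_s$.

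Assouad's lemma \cite[Theorem 2.12]{Ts} says that any estimator of $K$ signs has worst-case expected Hamming loss at least $K(1-v)/2$. Here $v$ bounds the total variation distance between laws that differ in one sign. Rounding $\hat\T$ to the nearest $\T_\Xi$ shows that the minimax risk is at least $rd_h\lambda^2t^2(1-v)/4$.

We bound $v$ in two ways. Two neighboring laws agree when the affected set is not sampled, so $1-v\ge(1-\pi_h)^n\ge e^{-2n\pi_h}$. Taking $t=t_h$ for $h=\bar h$ and $h=1$ gives the two exponential terms. If $\sigma>0$, their Kullback--Leibler divergence is $2\lambda^2t^2/\tau^2$, so $v\le\lambda t/\tau$ by Pinsker's inequality. Taking $t=t_h\wedge\tau/(2\lambda)$ for the same two modes gives the other two terms, which vanish when $\sigma=0$.

\emph{Exact recovery.} Take $t=t_h>0$. Under the stated bound on $n$, the expected number of unsampled sets is at least $(d_h/2)e^{-2n\pi_h}\ge2$ for $h=\bar h$ or $h=1$. Its variance is at most its mean, because $(1-2\pi_h)^n\le(1-\pi_h)^{2n}$. By Chebyshev's inequality, some set is unsampled with probability at least $1/2$. For uniformly random $\Xi$, the corresponding sign is then uniform given the data. So every estimator fails with probability at least $1/4$.\qed

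\section{Technical Lemmas}\label{app:lemmas}
Throughout this appendix the state is fixed and Assumption \ref{ass} holds.

\begin{lemma}\label{lem:fit}
Let $\sP=(A_1,A_2,A_3)$, $h$, $p$ and $q$ be as in the definition of $\Fit_h$. If $\fro{\sP\E_\omega}^2\le\alpha$ for all $\omega$, then
\[
\EE\fro{\Fit_h(A_1,A_2,A_3)-\sP\T^*}^2\lesssim\frac{d^*\alpha}m\fro\D^2+\tau_m^2+\min\{\fro{\sP\T^*}^2,\tau_m^2r_h(p+q)\}.
\]
\end{lemma}
\begin{proof}
We may assume $\sP\ne0$. With $\Sigma=\sP\sA\sP$ we have $\Y=\sP\T^*+\Y_1+\Y_2$, where
\[
\Y_1=f(\Sigma)\sP(\sA-I)\D+(f(\Sigma)-I)\sP\D,\qquad
\Y_2=\frac{d^*}m\sum_i\epsilon_if(\Sigma)\sP\E_{\omega_i}.
\]
For fixed $\X$, independence gives $\EE\fro{\sP(\sA-I)\X}^2\le(d^*\alpha/m)\fro\X^2$. Since $0\le f\le1$ and $|f(t)-1|\le|t-1|$,
\[
\fro{\Y_1}\le\fro{\sP(\sA-I)\D}+\fro{\sP(\sA-I)\sP\D}.
\]
Hence $\EE\fro{\Y_1}^2\le4(d^*\alpha/m)\fro\D^2$.

Given the locations, $\inp{\Y_2}\X$ is subgaussian with variance proxy $\tau_m^2\inp\X{\Sigma f(\Sigma)^2\X}\le\tau_m^2\fro\X^2$. The columns and rows of $Z=(\Y_2)_{(h)}$ lie in fixed spaces of dimensions $p$ and $q$. Their unit spheres have $1/4$-nets of sizes at most $9^p$ and $9^q$, and $\|Z\|\le2\max u^\top Zv$ over these nets. With $\lambda=6\tau_m\sqrt{p+q}$, a union bound gives
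\[
\PP(\|Z\|>\lambda+2\tau_mt)\le e^{-2(p+q)-t^2/2},\qquad t\ge0 .
\]
Therefore $\EE\fro{\Soft_\lambda(Z)}^2\le p\,\EE(\|Z\|-\lambda)_+^2\le\tau_m^2$. The matrix $Z'=Z-\Soft_\lambda(Z)$ has $\|Z'\|\le\lambda$.

Let $X=(\sP\T^*)_{(h)}$, which has rank at most $r_h$, and let $\hat X=\Soft_\lambda(X+Z')$. The map $\Soft_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$, so it is firmly nonexpansive. In particular $\fro{\Soft_\lambda(\Y_{(h)})-\hat X}\le\fro{\Y_1}+\fro{\Soft_\lambda(Z)}$. It remains to show that
\[
\fro{\hat X-X}\le\min\{\fro X,3\lambda\sqrt{r_h}\}.
\]
As $\Soft_\lambda(Z')=0$, firm nonexpansiveness gives $\fro{\hat X}^2\le\inp{\hat X}X$, and the first bound follows. For the second, let $X=U\Lambda V^\top$ be a compact SVD and put $Z''=\lambda UV^\top+(I-UU^\top)Z'(I-VV^\top)$. Then $\Soft_\lambda(X+Z'')=X$, so $\fro{\hat X-X}\le\fro{Z'-Z''}\le3\lambda\sqrt{r_h}$.
\end{proof}

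In the next two proofs, $P^*$ projects onto the column space of $\B^*_{(2)}$. This space lies in the span of $V^*$, so $\rank P^*\le r_2$ and $P^*_{jj}\le\alpha_2$.

\begin{lemma}\label{lem:round}
The projections $P^+=\Round_2(\X)$ and $Q^+=\Round_3(\X)$ satisfy the rank and diagonal bounds of a state, and $\fro{P^+\X Q^+-\B^*}\le3\fro{\X-\B^*}$.
\end{lemma}
\begin{proof}
The minimizer $K$ for mode 2 satisfies $P^+\preceq2K$ and $I-P^+\preceq2(I-K)$. The first inequality gives the rank and diagonal bounds. Since $P^*$ is feasible, the second gives
\[
\fro{(I-P^+)\X}^2\le2\fro{(I-P^*)\X}^2\le2\fro{\X-\B^*}^2 .
\]
The same holds for mode 3. By \eqref{eq:split}, $\fro{\X-P^+\X Q^+}\le2\fro{\X-\B^*}$, and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:normal}
There are projections $P'\preceq P^\perp$ and $Q'\preceq Q^\perp$, with ranks at most $r_2,r_3$ and diagonal entries at most $6\alpha_2/c_0,6\alpha_3/c_0$, such that $\N'=P'\N Q'$ satisfies
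\[
\fro{\N'}^2\le x,\qquad\fro{\N-\N'}^2\le2c_0x .
\]
If $\lambda_0>0$, then $k=\rank P'+\rank Q'$ is at most $k^*+2x/(c_0\lambda_0^2)$.
\end{lemma}
\begin{proof}
Because $\B=P\B Q$, both $\fro{P^\perp\B^*}^2$ and $\fro{\B^*Q^\perp}^2$ are at most $x$. Let $M=P^\perp P^*$, and let $P'$ be the spectral projection of $MM^\top$ for the eigenvalues above $c_0$. Then $P'\preceq P^\perp$, $\rank P'\le r_2$ and $P'\preceq MM^\top/c_0$. The diagonal bound follows from
\[
\|e_j^\top M\|\le\|e_j^\top P^*\|+\|e_j^\top P\|\le(1+\sqrt2)\sqrt{\alpha_2}.
\]
Since $\N_{(2)}=M(\B^*Q^\perp)_{(2)}$ and $\|(I-P')M\|^2\le c_0$, we have $\fro{(I-P')\N}^2\le c_0x$. Define $Q'$ in the same way. Then \eqref{eq:split} gives $\fro{\N-\N'}^2\le2c_0x$, and clearly $\fro{\N'}^2\le\fro\N^2\le x$.

For the last claim write $P^*=P_{\rm hi}+P_{\rm lo}$, according to whether the singular value of $\B^*_{(2)}$ is at least $\lambda_0$ or not. Then $\lambda_0^2\fro{P^\perp P_{\rm hi}}^2\le\fro{P^\perp\B^*}^2\le x$. So $P^\perp P_{\rm hi}$ has at most $x/(c_0\lambda_0^2)$ singular values above $\sqrt{c_0}$. Adding $P^\perp P_{\rm lo}$ raises this count by at most $\rank P_{\rm lo}$. Summing over modes 2 and 3 gives the bound on $k$.
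\end{proof}

\begin{lemma}\label{lem:groth}
Let $(g_i,j_i,k_i)\in\RR^{d_1}\times[d_2]\times[d_3]$, $i\le m$, be independent triples with $\EE\|g_i\|^2<\infty$. Then $\X=\sum_ig_i\otimes e_{j_i}\otimes e_{k_i}$ satisfies
\[
\EE\psi_0(\X-\EE\X)\lesssim(\alpha_2+\alpha_3)\sum_i\EE\|g_i\|^2 .
\]
\end{lemma}
\begin{proof}
The function $\psi_0^{1/2}$ is a seminorm. By symmetrization and Jensen's inequality, the left side is at most $2\pi\EE\psi_0(\sum_i\xi_ig_i\otimes e_{j_i}\otimes e_{k_i})$, where the $\xi_i$ are independent standard normal variables. Condition on the triples and discard those with $g_i=0$. Put
\[
\Lambda=\sum_i\|g_i\|^2,\qquad a_j=\sum_{i:j_i=j}\|g_i\|^2,\qquad a_k'=\sum_{i:k_i=k}\|g_i\|^2,\qquad J=\{i:a_{j_i}\ge a'_{k_i}\}.
\]
Let $\Y$ be the part of the Gaussian sum indexed by $J$. We show that $\EE\psi_0(\Y)\lesssim\alpha_2\Lambda$. Exchanging modes 2 and 3 bounds the remaining part by $C\alpha_3\Lambda$, and the lemma follows.

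For $\Pi\in\KK$, Theorem \ref{thm:tools}(a) gives
\[
\inp\Pi{\Y_{(1)}^\top\Y_{(1)}}\le\inp{K_2\otimes I}{\Y_{(1)}^\top\Y_{(1)}}=\inp{K_2}{\Y_{(2)}\Y_{(2)}^\top}
\lesssim\alpha_2\max_{\chi\in\{\pm1\}^{d_2}}\|\chi^\top\Y_{(2)}\|^2 .
\]
For $v\in\mathbb Z$ let $J_v=\{i\in J:2^v\le a'_{k_i}<2^{v+1}\}$, and put
\[
w_v(\chi)=\sum_{i\in J_v}\xi_i\chi_{j_i}\,g_i\otimes e_{k_i},\qquad
\Lambda_v=\sum_{i\in J_v}\|g_i\|^2,\qquad N_v=\#\{j:a_j\ge2^v\}.
\]
Different $v$ involve different $k$, so $\|\chi^\top\Y_{(2)}\|^2=\sum_v\|w_v(\chi)\|^2$.

Fix $v$ with $J_v\ne\emptyset$. By the definition of $J$, we have $N_v\ge1$, and $w_v(\chi)$ depends on at most $N_v$ coordinates of $\chi$. For fixed $\chi$, $\EE\|w_v(\chi)\|^2=\Lambda_v$. Cauchy--Schwarz within each $k$ shows that $\xi\mapsto\|w_v(\chi)\|$ is $2^{(v+1)/2}$-Lipschitz. Gaussian concentration and a union bound give
\[
\PP\Big(\max_\chi\|w_v(\chi)\|>\sqrt{\Lambda_v}+t\Big)\le2^{N_v}\exp(-t^2/2^{v+2}).
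\]
Hence $\EE\max_\chi\|w_v(\chi)\|^2\lesssim\Lambda_v+2^vN_v$. Finally $\sum_v\Lambda_v\le\Lambda$, and
\[
\sum_v2^vN_v=\sum_j\sum_{v:2^v\le a_j}2^v\le2\sum_ja_j=2\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $C_1$ be a large enough absolute constant and let $n_s\le m\le n$. Then the tensor $\Z$ in \eqref{eq:WZ} satisfies $\EE\psi_{\theta_m}(\Z)\lesssim\tau_m^2sr_2r_3$.
\end{lemma}
\begin{proof}
We may assume $\sigma>0$. Put $\Gamma=\Z_{(1)}^\top\Z_{(1)}$, $M=(\Gamma-\EE\Gamma)^\sharp$ and $p=3\ell$. We will show that
\begin{equation}\label{eq:M}
\|M\|_{L^p}\lesssim\tau_m^2\sqrt s\,\bar d\,p^3 .
\end{equation}
Granting this, choose $C_1$ so that $\|M\|_{L^p}\le\theta_m/e$. We have $\EE\Gamma=(d^*s/m)\EE\epsilon_1^2\,I\preceq\tau_m^2sI$. For $\Pi\in\KK$ we have $\|\Pi^\sharp\|_*\le d\fro\Pi\le dr_2r_3$. Hence
\[
\psi_{\theta_m}(\Z)\le\tau_m^2sr_2r_3+dr_2r_3(\|M\|-\theta_m)_+ .
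\]
The lemma follows, because $\EE(\|M\|-\theta_m)_+\le\theta_m^{1-p}\EE\|M\|^p\le\theta_m(3nd)^{-3}\lesssim\tau_m^2s/d$.

To prove \eqref{eq:M}, put $\bar\epsilon_i=d^*\epsilon_i/m$ and $F_i=e_{j_i}e_{k_i}^\top$. Then
\[
\Gamma^\sharp=\sum_{i,i'}\bar\epsilon_i\bar\epsilon_{i'}\inp{u_{l_i}}{u_{l_{i'}}}\,F_i\otimes F_{i'} .
\]
We will use $\|\bar\epsilon_i\|_{L^q}\lesssim\tau_m\sqrt{qd^*/m}$ for $q\ge2$, and $d^*\alpha_s/m\le1/(\alpha_2+\alpha_3)\le\bar d$.

\emph{A moment bound.} Let $J\subseteq[m]$, and let $\zeta_i$ be i.i.d.\ scalars independent of the locations. Let $H_1,\dots,H_{d_1}$ be fixed matrices of a common size at most $d\times d$, and let $w=(\|H_l\|)_{l\le d_1}$. For $X_i=\zeta_iF_i\otimes H_{l_i}$, both $\|\EE X_iX_i^\top\|$ and $\|\EE X_i^\top X_i\|$ are at most $\EE\zeta_1^2\,\bar d\,\|w\|^2/d^*$. Since $m^{1/p}\le e$, Theorem \ref{thm:tools}(b) gives
\begin{equation}\label{eq:ros}
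\Big\|\sum_{i\in J}(X_i-\EE X_i)\Big\|_{L^p}\lesssim\sqrt{pm\bar d/d^*}\,\|\zeta_1\|_{L^2}\|w\|+p\|\zeta_1\|_{L^p}\|w\|_\infty .
\end{equation}
For $\zeta_i=\bar\epsilon_i$ the summands are centered, and we get
\begin{equation}\label{eq:ros2}
\Big\|\sum_{i\in J}\bar\epsilon_iF_i\otimes H_{l_i}\Big\|_{L^p}\lesssim\tau_mp^{3/2}\sqrt{\bar d}\,\big(\|w\|+\alpha_s^{-1/2}\|w\|_\infty\big).
\end{equation}

\emph{Terms with $i=i'$.} The linear map that sends $e_je_k^\top$ to $(e_j\otimes e_j)(e_k\otimes e_k)^\top$ preserves the operator norm. So we may apply \eqref{eq:ros} with $\zeta_i=\bar\epsilon_i^2$ and the scalars $H_l=\|u_l\|^2$. Here $\|w\|^2\le s\alpha_s$ and $\|w\|_\infty\le\alpha_s$. The centered diagonal sum therefore has $L^p$ norm at most
\[
C\tau_m^2\Big(\sqrt{ps\bar d\,d^*\alpha_s/m}+p^2d^*\alpha_s/m\Big)\lesssim\tau_m^2p^2\sqrt s\,\bar d .
\]

\emph{Terms with $i\ne i'$.} Their sum has mean zero. It equals four times the average, over all $J\subseteq[m]$, of
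\[
M_J=\sum_{i\in J}\bar\epsilon_iF_i\otimes G_{l_i},\qquad
G_l=\sum_{i'\notin J}\bar\epsilon_{i'}\inp{u_l}{u_{l_{i'}}}F_{i'} .
\]
Fix $J$. We have $\sum_{l'}\inp{u_l}{u_{l'}}^2=\|u_l\|^2$ and $|\inp{u_l}{u_{l'}}|\le\sqrt{\alpha_s}\|u_l\|$. So \eqref{eq:ros2} gives $\|G_l\|_{L^p}\lesssim\tau_mp^{3/2}\sqrt{\bar d}\,\|u_l\|$. Let $\gamma=\max_{l:u_l\ne0}\|G_l\|/\|u_l\|$. Since $d_1^{1/p}\le e$, we have $\|\gamma\|_{L^p}\lesssim\tau_mp^{3/2}\sqrt{\bar d}$.

Now condition on the observations outside $J$, and apply \eqref{eq:ros2} with $H_l=G_l$. Here $\|w\|\le\gamma\sqrt s$ and $\|w\|_\infty\le\gamma\sqrt{\alpha_s}$. Thus
\[
\|M_J\|_{L^p}\lesssim\tau_mp^{3/2}\sqrt{s\bar d}\,\|\gamma\|_{L^p}\lesssim\tau_m^2p^3\sqrt s\,\bar d .
\]
Averaging over $J$ and adding the diagonal terms proves \eqref{eq:M}.
\end{proof}

We finish by stating the published inequalities used above. Part (b) is Theorem A.1(2) of \cite{CGT}, after symmetrization and Hermitian dilation.

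\begin{theorem}[\cite{Nes,CGT,Tr}]\label{thm:tools}\leavevmode
\begin{enumerate}
\item[(a)] If $M,K\succeq0$ and $\max_jK_{jj}\le1$, then $\inp KM\le\frac\pi2\max_\chi\chi^\top M\chi$, where $\chi$ ranges over sign vectors.
\item[(b)] Let $X_i$ be independent random $p_1\times p_2$ matrices and let $p\ge2\vee\log(p_1+p_2)$. With $v^2=\|\sum_i\EE X_iX_i^\top\|\vee\|\sum_i\EE X_i^\top X_i\|$,
\[
\Big\|\sum_i(X_i-\EE X_i)\Big\|_{L^p}\lesssim\sqrt p\,v+p\,\big\|\max_i\|X_i\|\big\|_{L^p}.
\]
\item[(c)] Let $X_i$ be independent random matrices with $0\preceq X_i\preceq aI_N$ and $\sum_i\EE X_i=I_N$. Then $\PP(\|\sum_iX_i-I_N\|>t)\le2Ne^{-t^2/(3a)}$ for $0<t\le1$.
\end{enumerate}
\end{theorem}
\end{document}
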